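# Uncoordinated Posterior Sampling Attains the Horizon Threshold in Cooperative Multi-Agent Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ agents that explore an unknown MDP in parallel and pool their trajectories between learning phases. With polynomially many agents, the number of phases must be nearly linear in the horizon $H$. The algorithms known to attain this threshold follow a central, layer-by-layer exploration plan. We show that when the environment is drawn from a known prior, no plan is needed: each agent can independently sample an environment from the posterior and act optimally for it.

For every prior and every number of phases $\rho\ge H$, this rule has expected suboptimality
$$\tilde O\Big(\sqrt{SAH^3/(m\rho)}+S^2AH^5/(m\rho)\Big).$$
The leading term is the minimax rate of a fully sequential learner with $m\rho$ episodes. In large state spaces with bounded coverability, the rule has a sharp threshold: polynomially many agents suffice with $H$ phases, and exponentially many can be necessary with $H-1$. Finally, we give a second sampling rule that, for each tabular prior separately, matches every algorithm in the same number of phases, using only a polynomial factor more agents.

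## 1 Introduction

Reinforcement learning systems often collect data with many agents at once. Adding agents is cheap compared with waiting for their data and deploying new policies. It is therefore important to know how many rounds of deployment exploration requires, and which algorithms achieve that number.

Barnea, Levy and Mansour [1] study this question for tabular MDPs with $S$ states, $A$ actions and horizon $H$. In each of $\rho$ *learning phases*, each of $m$ agents runs one episode. They prove that $H$ phases and $\tilde O(S^6H^6A/\epsilon^2)$ agents suffice for reward-free exploration. They also prove, using a combination lock, that $\rho<H$ phases require $\Omega(A^{(H-1)/\rho}/\rho)$ agents.

Their algorithm devotes one phase to each layer, discards states that are hard to reach, and sends agents to the remaining ones. An older proposal is much simpler: let each agent act on its own sample from the posterior [2]. This is concurrent Thompson sampling. Its variant *seed sampling* is listed in [1] among the methods that their lock defeats.

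There are reasons for doubt. Each agent plans in a model that may be wrong, and nothing keeps the agents from making the same mistake. The usual analysis of delayed updates gives up a phase whenever some visit count doubles, which can happen in order $SAH$ phases. We show that, under any correctly specified prior, the true cost is at most $H$ phases.

**Our contributions.** Our guarantees are Bayesian. The prior is arbitrary and may correlate all transitions and rewards.

- **Upper bound.** After any $\rho\ge H$ phases, unmodified concurrent posterior sampling attains the sequential minimax rate, up to logarithms and a lower-order term (Theorem 3.1). This gives a linear speedup in regret (Corollary 3.2). With random goals, it learns a model that is accurate for all rewards (Theorem 3.3).
- **Large state spaces.** The same algorithm needs only $H$ phases for any finite model class with bounded coverability, with no dependence on $S$ (Theorem 3.4).
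- **Lower bound.** Below the horizon, posterior sampling needs $(SA)^{\Theta(H/\rho)}$ agents, up to polynomial factors. In large state spaces it cannot save even one phase (Theorem 4.1).
- **The threshold of each prior.** A myopic sampling rule matches the best algorithm for every tabular prior and every $\rho$, up to a polynomial factor in the number of agents (Theorem 3.6).

Our analysis follows a single unobserved trajectory of the true optimal policy. Once a prefix of this trajectory has been learned, the agents visit its next state-action pair with a probability whose *reciprocal* has expectation $O(SA)$. Thus the agents advance along it by one step per phase, and the failure probabilities add rather than compound.

### 1.1 Related Work

**Exploration in few phases.** Reward-free exploration was formulated in [3]. Lower bounds of order $H$ phases, up to logarithms, appear in [1, 4, 5]. Qiao and Wang [6] use $H$ phases and $\tilde O(S^2AH^5/\epsilon^2)$ episodes. Zhang et al. [5] obtain near-optimal regret over $n$ episodes with $O(H+\log\log n)$ batches. Li et al. [7] obtain the leading term $SAH^3/\epsilon^2$ for rewards revealed after exploration, and Ridel and Cohen [8] reduce the lower-order term. These guarantees hold for every MDP, and they come from purpose-built exploration schemes.

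**Posterior sampling.** Osband, Russo and Van Roy [9] bound the Bayesian regret of a single agent. Goo and Hong [10] recently proved that its leading term is minimax optimal for arbitrary priors. We obtain the same leading term for every number of agents, with a guarantee for each individual phase. Chen et al. [11] analyze concurrent Thompson sampling under Dirichlet priors, with a leading term linear in $S$. For parallel Thompson sampling in bandit problems, see [12]. We know of no earlier proof that posterior sampling attains the horizon threshold under general priors.

**Techniques we build on.** We use the posterior sampling identity [9], multiplicative estimates of frequently observed transitions [5, 13], total variance bounds [14], coverability [15], and recursively clipped occupancy measures [16]. Our key lemma is a multi-step relative of the probability-matching calculation in [17]. The rule in Section 3.2 averages the logarithmic design of [5, 7] over the posterior, and uses the optimality condition of log-optimal portfolios [18].

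## 2 Preliminaries

**Markov decision process.** There are $S$ states, $A\ge2$ actions, a horizon $H$ and a fixed initial state $s_0$. For $0\le h<H$, we call $x=(h,s,a)$ a *pair* of layer $h$, and $z=(x,s')$ a *transition*. An environment $M=(P,r)$ consists of dynamics $P(z)=P_h(s'\mid s,a)$ and rewards $r(z)\in[0,1]$. A trajectory has pairs $x_0,\dots,x_{H-1}$ and transitions $z_0,\dots,z_{H-1}$.

**Policies and values.** Policies are deterministic and Markov, and may be selected at random. The expected return of $\pi$ is $V^\pi_{P,r}$, and the optimal return is $V^\star_{P,r}$. The optimal value functions of $M$ are $V^\star_h(s)$ and $Q^\star(x)$, with $V^\star_H=0$. The policy $\pi_M$ is greedy for $Q^\star$ at every layer and state, with ties broken in a fixed order.

**Occupancy measures.** Let $q(x\mid\pi,P)$ be the probability that $\pi$ visits $x$ under $P$. For a distribution $\mu$ over policies, $q(x\mid\mu,P)$ is the corresponding average. The *reachability* of $x$ is $q^{\max}(x\mid P)=\max_\pi q(x\mid\pi,P)$.

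**Cooperative exploration.** The environment $M$ is drawn once from a prior $\nu$ known to the learner. In each phase $t=0,\dots,\rho-1$, each of $m$ agents selects a policy and runs one episode in $P$ with fresh randomness. Rewards are not observed. Let $\mathcal F_t$ consist of the policies and trajectories of all phases before $t$.

At the end, $r$ is revealed and the learner outputs a policy $\hat\pi$. We write
$$n=m\rho,\qquad \mathrm{Err}=\mathbb E\big[V^\star_{P,r}-V^{\hat\pi}_{P,r}\big].$$

If $r$ is constant under $\nu$, this is ordinary reinforcement learning with known rewards. Unknown Bernoulli rewards that are observed during episodes reduce to that case: append the last reward to the state, which doubles $S$.

Logarithms are natural. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 3 Upper Bound

The algorithm has no tuning parameters and does not need to know $\rho$.

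> **Algorithm 1: Concurrent Posterior Sampling (CPS)**
>
> 1. In phase $t$, each agent independently draws $M'\sim\nu(\cdot\mid\mathcal F_t)$ and runs $\pi_{M'}$.
> 2. When $r$ is revealed, draw $M'\sim\nu(\cdot\mid\mathcal F_\rho,r)$ and output $\hat\pi=\pi_{M'}$.

**Theorem 3.1.** *Let $k=\lceil H/\rho\rceil$ and $L=\log(6S^2AHn^2)$. For every prior and all $m,\rho\ge1$, CPS satisfies*
$$\mathrm{Err}=O\left(\sqrt{\frac{(SA)^kH^3L\log(eH)}{n}}+\frac{S\,(SA)^kH^5L}{n}\right).$$
*In particular, with exactly $H$ phases, $\mathrm{Err}\le\epsilon$ is achieved by*
$$m=\tilde O\left(\frac{SAH^2}{\epsilon^2}+\frac{S^2AH^4}{\epsilon}\right)$$
*agents.*

**Corollary 3.2.** *If $r$ is known, the Bayesian regret of each agent over $\rho$ phases is at most*
$$H^2+\tilde O\Big(\sqrt{SAH^3\rho/m}+S^2AH^5/m\Big).$$

*Proof.* Each of the first $H$ phases costs at most $H$. In phase $t\ge H$, an agent draws its policy exactly as a $t$-phase run draws its output. Sum Theorem 3.1 over $t$. ∎

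The next result gives accuracy for all rewards simultaneously. Each agent samples dynamics from the posterior and heads for a uniformly random pair.

**Theorem 3.3.** *Let $P$ have any prior, and let $r$ be the indicator of an independent, uniformly random pair. After $\rho\ge H$ phases of CPS, the empirical dynamics $\hat P$ satisfy*
$$\mathbb E\sup_{\pi,r'}\big|V^\pi_{P,r'}-V^\pi_{\hat P,r'}\big|=\tilde O\Big(\sqrt{S^3A^2H^5/n}+S^3A^2H^6/n\Big).$$

A class $\mathcal P$ of dynamics has *coverability* at most $C$ if $\sum_{s,a}q^{\max}((h,s,a)\mid P)\le C$ for every $h$ and every $P\in\mathcal P$ [15]. For example, MDPs of rank $d$ have coverability at most $dA$, whatever their number of states.

**Theorem 3.4.** *Suppose that the dynamics lie almost surely in a finite class $\mathcal P$ with coverability at most $C$. For $\epsilon\in(0,1)$ and $\rho\ge H$, CPS achieves $\mathrm{Err}\le\epsilon$ with $m=\tilde O\big(C^4H^{14}\epsilon^{-6}\log(2|\mathcal P|)\big)$ agents.*

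**Discussion.** Under mild conditions on $S$, $A$, $H$ and $n$, the hard instances of [19] give a prior on which even sequential algorithms have error $\Omega(\sqrt{SAH^3/n})$. Hence, for $\rho\ge H$, the first term of Theorem 3.1 is optimal up to logarithms. It dominates once $n\ge S^3AH^7L$.

For $\rho\ge H$, the term $H^2$ in Corollary 3.2 is also necessary up to a logarithm. To see this, shorten the lock of [1] to $H/2$ steps and follow it by $H/2$ rewarded steps.

### 3.1 Analysis

Let $\pi^\star=\pi_M$, and let $\mu_t$ be its law given $\mathcal F_t$. Given $M$ and $\mathcal F_t$, the policies of phase $t$ are i.i.d. from $\mu_t$. An agent therefore visits a pair $x$, or a transition $z=(x,s')$, with probability
$$d_t(x)=q(x\mid\mu_t,P),\qquad d_t(z)=d_t(x)P(z).$$

Let $N_t(x)$ and $N_t(z)$ count visits before phase $t$. Set $\hat P_t(z)=N_t(z)/N_t(x)$, using the uniform distribution when $N_t(x)=0$. The set of *known* transitions is
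$$\mathcal K_t=\{z:N_t(z)\ge n_0\},\qquad n_0=64H^2L.$$
Lemma A.1 provides an event $E$ of probability at least $1-1/n$ on which, for every $t$ and every path $z_0,\dots,z_{g-1}$ of transitions in $\mathcal K_t$,
$$\frac12\le\prod_{i<g}\frac{P(z_i)}{\hat P_t(z_i)}\le2.\tag{1}$$

**Key step: the agents cover the optimal trajectory.** Given $M$ and all the data, draw one fresh trajectory of $\pi^\star$ in $P$. Call it the *reference trajectory*, and denote its pairs and transitions by $x^\star_h$ and $z^\star_h$. Let $K_{t,g}$ be the event that its first $g$ transitions lie in $\mathcal K_t$.

**Lemma 3.5.** *For all $t<\rho$ and $0\le g\le h<H$,*
$$\mathbb E\left[\frac{\mathbf 1\{E\cap K_{t,g}\}}{d_t(x^\star_h)}\right]\le4(SA)^{h-g+1},\qquad \mathbb E\left[\frac{\mathbf 1\{E\cap K_{t,g}\}}{d_t(z^\star_h)}\right]\le4S(SA)^{h-g+1}.$$

*Proof.* Let $\hat q(x\mid\pi)$ be the probability that $\pi$ reaches $x$ in $\hat P_t$ using only transitions in $\mathcal K_t$. For a sequence $y=(x_g,\dots,x_h)$ with $x_i=(i,s_i,a_i)$, define
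$$f(y,\pi)=\hat q(x_g\mid\pi)\prod_{i=g+1}^h\mathbf 1\{\pi_i(s_i)=a_i\},\qquad p(y)=\prod_{i=g}^{h-1}P(x_i,s_{i+1}).$$
The function $f$ is determined by $\mathcal F_t$, so
$$w(y):=\sum_\pi\mu_t(\pi)f(y,\pi)=\mathbb E\big[f(y,\pi^\star)\mid\mathcal F_t\big].$$

Condition on $M$ and $\mathcal F_\rho$, and suppose that $E$ holds. By (1), the probability that $K_{t,g}$ holds and the reference trajectory follows $y$ is at most $2f(y,\pi^\star)p(y)$. Again by (1), an agent of phase $t$ follows $y$ with probability at least $w(y)p(y)/2$. This is a lower bound on $d_t(x_h)$.

The unknown factor $p(y)$ cancels in the ratio. The first expectation is therefore at most
$$4\sum_y\mathbb E\left[\frac{f(y,\pi^\star)}{w(y)}\right]\le4(SA)^{h-g+1}.$$
Here $0/0=0$, and $w(y)=0$ implies $f(y,\pi^\star)=0$ almost surely.

For the second bound, append a next state to $y$. Both probabilities gain the same factor $P(z)$, and the sum has $S$ times as many terms. ∎

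**From coverage to values.** Take $\rho=H$ and $g=h$. If the first $h$ reference transitions are known after $h$ phases, the next one becomes known in the following phase, except with probability $O(S^2An_0/m)$. Moreover, each of the last $H-h$ phases supplies samples of $x^\star_h$. The expected sum of reciprocal counts along the reference trajectory is thus of order
$$\sum_{h<H}\frac{SA}{m(H-h)}=O\left(\frac{SAH\log(eH)}{n}\right).$$
Up to the logarithm, this is what an even allocation of $n$ samples in every layer would give. We transfer the bound to the empirical model, where $\pi^\star$ and $\hat\pi$ are interchangeable, and apply a variance bound. Appendix A gives the full proofs.

### 3.2 Matching the Best Algorithm for Each Prior

Many priors can be explored in far fewer than $H$ phases. Section 4 shows that CPS does not always exploit this. The following rule does, although it never looks beyond the current phase.

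In *log-optimal sampling* with parameter $\lambda>0$, each agent of phase $t$ independently draws a policy from a distribution $\mu$ that maximizes
$$\mathbb E\Big[\sum_x\log\big(\lambda+q(x\mid\mu,P)\big)\ \Big|\ \mathcal F_t\Big].$$

**Theorem 3.6.** *Fix a prior, integers $\rho,m_0\ge1$, and $\delta\in(0,1)$. Let $\iota=\log(2SAH\rho/\delta)$. Run log-optimal sampling for $\rho$ phases with*
$$m\ge32\,SAH\rho\,\iota\,m_0/\delta,\qquad\lambda=8\iota/m.$$
*For every algorithm $\mathsf{Alg}$ with $\rho$ phases and $m_0$ agents, the resulting data can be converted, without further interaction, into a transcript of $\mathsf{Alg}$. The joint law of $M$ and this transcript is within total variation distance $\delta$ of that in a real run of $\mathsf{Alg}$.*

Thus, if some algorithm solves a learning task with probability $p$, the Bayes-optimal decision from these data solves it with probability at least $p-\delta$. The exploration rule depends on neither the task nor the competing algorithm.

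## 4 Lower Bound

In Theorem 3.1 the exponential has base $SA$, whereas the lower bound of [1] has base $A$. For posterior sampling, the number of states must appear.

**Theorem 4.1.** *Let $S,A\ge3$ and $\rho<H$. There is a prior with a known reward function for which CPS has $\mathrm{Err}\ge1/8$ whenever*
$$m\rho\le\tfrac12\big((S-1)(A-1)\big)^{\lceil H/\rho\rceil-1}.$$

*Proof.* We use a lock that hides states as well as actions. One state, different from $s_0$, is a sink. One action is called *quit*. Set $\bar s_0=s_0$. Draw non-sink states $\bar s_1,\dots,\bar s_H$ and non-quit actions $\bar a_0,\dots,\bar a_{H-1}$ independently and uniformly. The pair $(h,\bar s_h,\bar a_h)$ leads to $\bar s_{h+1}$, and every other pair leads to the sink.

Quitting in a non-sink state pays $1/2$. A non-quit transition of the last layer that ends outside the sink pays $1$. All other rewards are zero. The optimal policy follows the hidden path and quits in every other non-sink state. A policy that leaves the path loses at least $1/2$.

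Let $D_t$ be the number of layers $h$ at which some agent has played a non-quit action in $\bar s_h$ before phase $t$. These layers form an initial segment. If $D_t=D$, the likelihood of the data does not involve $\bar a_D,\bar s_{D+1},\bar a_{D+1},\dots$. Under the posterior, these variables remain uniform and independent of each other and of the rest of the path.

Put $W=(S-1)(A-1)$ and $i=\lceil H/\rho\rceil-1$. To have $D_{t+1}>D+i$, some agent must reach $\bar s_{D+i}$ and not quit there. Its sample must then agree with the truth on
$$\bar a_D,\ \bar s_{D+1},\ \dots,\ \bar a_{D+i-1},\ \bar s_{D+i},$$
which has probability $W^{-i}$.

By a union bound, $D_\rho\le\rho i\le H-1$ with probability at least $1-m\rho W^{-i}\ge1/2$. In that case $\bar a_{H-1}$ is still uniform, and the output misses it with probability at least $1/2$. Hence $\mathrm{Err}\ge1/8$. ∎

**Remark 4.2 (A sharp threshold).** Take $A=3$. The class above has coverability at most $6$ and size $W^H$. With $H$ phases, Theorem 3.4 shows that $\mathrm{poly}(H,\log S)$ agents suffice for error $0.1$. With $H-1$ phases, CPS needs more than $(S-1)/H$ agents, which is exponential in $\log|\mathcal P|/H$.

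**Remark 4.3.** This loss is specific to CPS. Agents that follow the discovered prefix and then play random non-quit actions find the path with $O(A^{\lceil H/\rho\rceil}\log(2\rho))$ agents, with probability at least $0.99$. By Theorem 3.6, log-optimal sampling matches this up to a polynomial factor.

## 5 Discussion and Future Work

Under a correct prior, sharing data is all the cooperation that is needed at and above the horizon threshold. Independent posterior samples then attain the sequential minimax rate to leading order. Below the threshold, acting on a single sample can be exponentially wasteful, but a myopic rule that uses the whole posterior remains optimal up to polynomial factors.

Our results average over the prior and assume exact posteriors. We make no claim that the log-optimal distribution can be computed efficiently. It would be useful to extend the analysis to approximate posteriors and randomized value functions. We also do not know the best lower-order term in Theorem 3.1, and the exponents in Theorem 3.4 are not optimized.

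## A Upper Bound

### A.1 Definitions

Write $N=N_\rho$, $\hat P=\hat P_\rho$ and $\kappa=(SA)^k$. For $x=(h,s,a)$, define
$$U(x,s')=r(x,s')+V^\star_{h+1}(s'),\qquad\Delta(x)=V^\star_h(s)-Q^\star(x)\ge0,$$
$$\xi(x)=\sum_{s'}\big(\hat P(x,s')-P(x,s')\big)U(x,s').$$
Note that $U\in[0,H]$. Let $\sigma^2(x)$ be the variance of $U(x,s')$ when $s'\sim P(x,\cdot)$.

We use $\mathbb E_{\pi,P'}$ and $\mathbb P_{\pi,P'}$ for a fresh trajectory of $\pi$ in dynamics $P'$, with $M$ and the data held fixed.

### A.2 The Good Event

Let $E$ be the event that the following statements hold.

**(a)** For all $t\le\rho$ and all $z=(x,s')$ with $N_t(x)\ge1$,
$$|\hat P_t(z)-P(z)|\le\sqrt{2P(z)L/N_t(x)}+L/N_t(x).$$

**(b)** For all $x$ with $N(x)\ge1$,
$$|\xi(x)|\le\sqrt{2\sigma^2(x)L/N(x)}+HL/N(x).$$

**(c)** For all $t\le\rho$ and every pair or transition $v$,
$$N_t(v)+L\ge\frac m2\sum_{i<t}d_i(v).$$

**Lemma A.1.** *We have $\mathbb P(E^c)\le1/n$, and (1) holds on $E$.*

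*Proof.* Condition on $M$, and order the episodes by phase and agent. The successive outcomes at each pair can be drawn in advance as an i.i.d. sequence, of which at most $n$ entries are used. Lemma B.1, applied to every prefix, gives (a) and (b). Lemma B.2 gives (c). The total failure probability is at most $6S^2AHn\,e^{-L}=1/n$.

For $z=(x,s')\in\mathcal K_t$, put $\alpha=N_t(z)\ge n_0$ and $\alpha'=N_t(x)P(z)$. By (a), $|\alpha-\alpha'|\le\sqrt{2\alpha'L}+L$. Dividing by $\sqrt\alpha+\sqrt{\alpha'}$ gives
$$|\sqrt\alpha-\sqrt{\alpha'}|\le\sqrt{2L}+L/\sqrt\alpha\le2\sqrt L.$$
So $\sqrt{P(z)/\hat P_t(z)}$ is within $1/(4H)$ of $1$. Finally, $(1-\frac1{4H})^{2H}\ge\frac12$ and $(1+\frac1{4H})^{2H}\le2$. ∎

On $E$, the following bounds hold for every $z=(x,s')$:
$$\hat P(z)\le2P(z)+\frac{8L}{N(x)+L},\qquad P(z)\le2\hat P(z)+\frac{8L}{N(x)+L},\tag{2}$$
$$|\xi(x)|\le2\sqrt{\frac{\sigma^2(x)L}{N(x)+L}}+\frac{2HL}{N(x)+L}.\tag{3}$$
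They are trivial when $N(x)<L$. Otherwise they follow from (a), (b) and the inequality $\sqrt{2P(z)L/N(x)}\le P(z)/2+L/N(x)$.

### A.3 The Optimal Trajectory Is Learned on Schedule

The following schedule is used only in the analysis. Let $J=\lceil H/k\rceil\le\rho$ and $b=\lfloor\rho/J\rfloor$. Then $mb\ge n/(2H)$.

A transition of layer $h$ is *late* if it is not in $\mathcal K_{(j+1)b}$, where $j=\lfloor h/k\rfloor$. For a trajectory, let $G_h$ be the event that none of $z_0,\dots,z_{h-1}$ is late. Define
$$\ell(\pi,P')=\mathbb P_{\pi,P'}(G_H^c),\qquad u(\pi,P')=\mathbb E_{\pi,P'}\sum_{h<H}\frac{\mathbf 1\{G_h\}}{N(x_h)+L}.$$
We always have $\ell\le1$ and $u\le H$. Set
$$\bar\ell=\frac{S\kappa H^4L}{n},\qquad\bar u=\frac{\kappa H\log(eH)}{n}.$$

**Lemma A.2.** *We have $\mathbb E\,\ell(\pi^\star,P)=O(\bar\ell)$ and $\mathbb E\,u(\pi^\star,P)=O(\bar u)$.*

*Proof.* Consider the reference trajectory. Fix $h$, and put $j=\lfloor h/k\rfloor$ and $g=jk$. The event $G_h$ implies $K_{t,g}$ for all $t\ge jb$.

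Suppose that $E$ holds and $z^\star_h$ is late. By (c),
$$\frac m2\sum_{t=jb}^{(j+1)b-1}d_t(z^\star_h)\le n_0+L\le2n_0.$$
The inequality between arithmetic and harmonic means then gives
$$1\le\frac{4n_0}{mb^2}\sum_{t=jb}^{(j+1)b-1}\frac1{d_t(z^\star_h)}.$$
By Lemma 3.5, the event $E\cap G_h\cap\{z^\star_h\text{ is late}\}$ has probability at most $16n_0S\kappa/(mb)$. Summing over $h$ and adding $\mathbb P(E^c)$ proves the first claim.

Similarly, on $E$,
$$\frac1{N(x^\star_h)+L}\le\frac2{m(\rho-jb)^2}\sum_{t=jb}^{\rho-1}\frac1{d_t(x^\star_h)}.$$
Since $\rho-jb\ge b(J-j)$, Lemma 3.5 yields
$$\mathbb E\left[\frac{\mathbf 1\{E\cap G_h\}}{N(x^\star_h)+L}\right]\le\frac{8(SA)^{h-g+1}}{mb(J-j)}.$$
For fixed $j$, the powers of $SA$ sum to at most $2\kappa$. Summing over $j$ gives at most $16\kappa\log(eH)/(mb)$. The event $E^c$ contributes at most $H/n$. ∎

**Lemma A.3.** *For $\pi\in\{\pi^\star,\hat\pi\}$ and $P'\in\{P,\hat P\}$, we have $\mathbb E\,\ell(\pi,P')=O(\bar\ell)$ and $\mathbb E\,u(\pi,P')=O(\bar u)$.*

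*Proof.* Let $(P',P'')$ be $(P,\hat P)$ in either order. Transitions that are not late lie in $\mathcal K_\rho$. Hence, on $E$, every policy satisfies
$$u(\pi,P')\le2u(\pi,P''),\qquad\ell(\pi,P')\le4\ell(\pi,P'')+16SL\,u(\pi,P'').\tag{4}$$
The first inequality is (1). For the second, split according to the first late transition. Apply (1) to the path before it, and (2) to its at most $S$ possible outcomes.

Since $SL\bar u\le\bar\ell$, (4) transfers Lemma A.2 to $(\pi^\star,\hat P)$. The functions $\ell(\cdot,\hat P)$ and $u(\cdot,\hat P)$ are determined by $\mathcal F_\rho$, and $\hat\pi$ and $\pi^\star$ have the same law given $\mathcal F_\rho$. This transfers the bounds to $(\hat\pi,\hat P)$. A second use of (4) transfers them to $(\hat\pi,P)$. In each use of (4), the event $E^c$ adds at most $1/n$ to $\mathbb E\,\ell$ and $H/n$ to $\mathbb E\,u$. ∎

### A.4 Proof of Theorem 3.1

Along a trajectory, let
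$$Y_h=\sum_{i<h}r(z_i)+V^\star_h(s_h)\in[0,H].$$
Given the trajectory up to $x_h$, the increment $Y_{h+1}-Y_h$ has mean $-\Delta(x_h)$ and variance $\sigma^2(x_h)$ under $P$. Under $\hat P$, it has mean $\xi(x_h)-\Delta(x_h)$.

**Total variance.** Under $P$, the conditional expectation of $(H-Y_{h+1})^2$ is
$$(H-Y_h+\Delta(x_h))^2+\sigma^2(x_h)\ge(H-Y_h)^2+\sigma^2(x_h).$$
Summing over $h$ shows that every policy satisfies
$$\mathbb E_{\pi,P}\sum_h\sigma^2(x_h)\le H^2.\tag{5}$$

**Value decomposition.** Define
$$\Gamma(\pi,P')=\mathbb E_{\pi,P'}\sum_h\mathbf 1\{G_h\}\Delta(x_h),\qquad\Xi(\pi)=\mathbb E_{\pi,\hat P}\sum_h\mathbf 1\{G_h\}|\xi(x_h)|.$$
The variable $Y_0+\sum_h\mathbf 1\{G_h\}(Y_{h+1}-Y_h)$ is $Y$ stopped just after the first late transition. It lies in $[0,H]$, and it equals the return on $G_H$. Taking its expectation under $P$ and under $\hat P$ gives
$$V^\star_{P,r}-V^\pi_{P,r}\le\Gamma(\pi,P)+H\ell(\pi,P),\tag{6}$$
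$$\big|V^\pi_{\hat P,r}-V^\star_{P,r}+\Gamma(\pi,\hat P)\big|\le\Xi(\pi)+H\ell(\pi,\hat P).\tag{7}$$

The policy $\pi^\star$ is greedy everywhere, so $\Gamma(\pi^\star,\hat P)=0$. Also, $\hat\pi$ and $\pi^\star$ have the same law given $(\mathcal F_\rho,r)$, so $\mathbb E\,V^{\hat\pi}_{\hat P,r}=\mathbb E\,V^{\pi^\star}_{\hat P,r}$. Applying (7) to both policies and using Lemma A.3, we obtain
$$\mathbb E\,\Gamma(\hat\pi,\hat P)\le\mathbb E\,\Xi(\hat\pi)+\mathbb E\,\Xi(\pi^\star)+O(H\bar\ell).$$

Because $\Delta\ge0$, (1) gives $\Gamma(\hat\pi,P)\le2\Gamma(\hat\pi,\hat P)$ on $E$. The event $E^c$ contributes at most $H/n$ to the error. Thus (6) yields
$$\mathrm{Err}\le2\,\mathbb E\,\Xi(\hat\pi)+2\,\mathbb E\,\Xi(\pi^\star)+O(H\bar\ell).\tag{8}$$

**Estimation error.** On $E$, (1) and (5) give $\mathbb E_{\pi,\hat P}\sum_h\mathbf 1\{G_h\}\sigma^2(x_h)\le2H^2$. By (3) and Cauchy–Schwarz,
$$\Xi(\pi)\le2H\sqrt{2L\,u(\pi,\hat P)}+2HL\,u(\pi,\hat P).$$
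Outside $E$, we have $\Xi\le H^2$. By Jensen's inequality and Lemma A.3, both expectations in (8) are $O(H\sqrt{L\bar u}+HL\bar u)$. Since $L\bar u\le\bar\ell$, we conclude that
$$\mathrm{Err}=O\big(H\sqrt{L\bar u}+H\bar\ell\big),$$
which is the stated bound. ∎

### A.5 Proof of Theorem 3.3

Let $\pi^x$ be the optimal policy in $P$ when the goal is the pair $x$. It visits $x$ with probability $q^{\max}(x\mid P)$. Let $c(x)$ be the probability that it visits $x$ with no earlier late transition. Then
$$0\le q^{\max}(x\mid P)-c(x)\le\ell(\pi^x,P),\qquad\frac{c(x)}{N(x)+L}\le u(\pi^x,P).$$
The true goal is uniform and independent of $(P,\mathcal F_\rho)$. Lemma A.2 therefore gives
$$\mathbb E\sum_x\ell(\pi^x,P)=O(SAH\bar\ell),\qquad\mathbb E\sum_xu(\pi^x,P)=O(SAH\bar u).$$

Let $\mathrm{TV}(x)\le1$ be the total variation distance between $P(x,\cdot)$ and $\hat P(x,\cdot)$. On $E$, we have $\mathrm{TV}(x)\le2\sqrt{SL/(N(x)+L)}$. This is trivial if $N(x)<SL$, and otherwise follows by summing (a) over next states.

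Coupling trajectories step by step gives
$$|V^\pi_{P,r'}-V^\pi_{\hat P,r'}|\le H\sum_xq(x\mid\pi,P)\,\mathrm{TV}(x).$$
Use $q\le\min(q,c)+(q^{\max}-c)$, the identity $\sum_xq(x\mid\pi,P)=H$, and Cauchy–Schwarz. On $E$, the right side is at most
$$2H\sqrt{HSL\sum_xu(\pi^x,P)}+H\sum_x\ell(\pi^x,P).$$
This bound does not depend on $\pi$ or $r'$. Take expectations, add $H/n$ for $E^c$, and substitute $\kappa=SA$. ∎

### A.6 Proof of Theorem 3.4

Set
$$B=CH^2/\epsilon,\qquad\beta=\sqrt{8\log(2mH|\mathcal P|)/m},\qquad\eta=HB\beta.$$

**An auxiliary model.** For $h<H$, let $P^{(h)}\in\mathcal P$ maximize the likelihood of the data of phase $h$. Let $\check P$ be the dynamics whose layer $h$ is taken from $P^{(h)}$. In this proof, $d_h$ and $\check d_h$ denote the restrictions to layer $h$ of $q(\cdot\mid\mu_h,P)$ and $q(\cdot\mid\mu_h,P^{(h)})$.

Given $(M,\mathcal F_h)$, the $m$ policy–trajectory records of phase $h$ are i.i.d. By Lemma B.3, there is an event $E'$ of probability at least $1-1/m$ on which their laws under $P$ and $P^{(h)}$ are within $\ell_1$ distance $\beta$ for all $h$. Taking marginals and using the triangle inequality,
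$$\|d_h-\check d_h\|_1\le\beta,\qquad\sum_x\check d_h(x)\,\|\check P(x,\cdot)-P(x,\cdot)\|_1\le2\beta.\tag{9}$$

**Clipped occupancies.** Let $f^\pi_0$ be the law of the first pair under $\pi$. Recursively, set $g^\pi_h=\min(f^\pi_h,B\check d_h)$, and obtain $f^\pi_{h+1}$ by moving $g^\pi_h$ one step under $\check P$ and $\pi$. The function $\pi\mapsto f^\pi_h$ is determined by $\mathcal F_h$.

These measures describe a walk in $\check P$ that is killed at a pair $x$ of layer $h$ with probability $1-g^\pi_h(x)/f^\pi_h(x)$. Its total killing probability is
$$\Lambda(\pi)=\sum_h\|(f^\pi_h-B\check d_h)_+\|_1\le1.$$

Couple this walk step by step with a walk of $\pi$ in $P$. On $E'$, (9) shows that they first separate at a given layer, while the first walk is alive, with probability at most $B\beta$. Writing $q^\pi_h$ for the true occupancy of layer $h$, we obtain for every $\pi$
$$\|(f^\pi_h-q^\pi_h)_+\|_1\le hB\beta,\qquad|V^\pi_{P,r}-V^\pi_{\check P,r}|\le H(\Lambda(\pi)+\eta).\tag{10}$$

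**The optimal policy is rarely clipped.** Define
$$w_h=\sum_\pi\mu_h(\pi)f^\pi_h,\qquad\phi_h(\pi)=\|(f^\pi_h-Bw_h)_+\|_1\le1.$$
On $E'$, (9) and (10) give $\|(w_h-\check d_h)_+\|_1\le hB\beta+\beta\le\eta$. Hence, on $E'$,
$$\Lambda(\pi)\le\sum_h\phi_h(\pi)+HB\eta.$$
Since $\phi_h$ is determined by $\mathcal F_h$, we have $\mathbb E\,\phi_h(\pi^\star)=\mathbb E\sum_\pi\mu_h(\pi)\phi_h(\pi)$.

To bound this average on $E'$, replace $f^\pi_h$ by $f'=\min(f^\pi_h,q^{\max}(\cdot\mid P))$. By (10), this removes mass at most $\eta$. Wherever $w_h>0$,
$$(f'-Bw_h)_+\le\frac{(f')^2}{4Bw_h}\le\frac{q^{\max}f^\pi_h}{4Bw_h}.$$
Wherever $w_h=0$, we have $f^\pi_h=0$ for all $\pi$ in the support of $\mu_h$. Averaging over $\mu_h$ and summing over pairs gives
$$\sum_\pi\mu_h(\pi)\phi_h(\pi)\le\frac C{4B}+\eta.$$
Since $\mathbb P((E')^c)\le1/m\le\eta$ and $B\ge1$, it follows that $\mathbb E\,\Lambda(\pi^\star)\le HC/(4B)+4HB\eta$.

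**Conclusion.** Both $\Lambda(\cdot)$ and $\pi\mapsto V^\pi_{\check P,r}$ are determined by $(\mathcal F_\rho,r)$. Each has the same expectation at $\hat\pi$ as at $\pi^\star$. Applying (10) to both policies gives
$$\mathrm{Err}\le2H\big(\mathbb E\,\Lambda(\pi^\star)+2\eta\big)\le\frac\epsilon2+12H^3B^2\beta.$$
This is at most $\epsilon$ when $\beta\le\epsilon^3/(24C^2H^7)$, which holds for the stated number of agents. ∎

### A.7 Proof of Theorem 3.6

For each phase and each pair $x$, draw an infinite i.i.d. list of next states from $P(x,\cdot)$. Run both algorithms on these lists, processing the agents of each algorithm in a fixed order. In either run, the $i$-th visit to $x$ within a phase uses entry $i$ of the corresponding list. Both runs have their correct laws.

The converter draws the random seed $\omega$ of $\mathsf{Alg}$ and replays $\mathsf{Alg}$ on the entries that log-optimal sampling observed. It aborts if it needs an unobserved entry. Unless it aborts, it returns exactly the transcript of the coupled run. It therefore suffices to bound the probability of aborting by $\delta$.

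Suppose that it has not aborted before phase $t$. Let $\mu$ be the log-optimal distribution, and let $\mu'$ be the uniform mixture of the $m_0$ policies that $\mathsf{Alg}$ selects. Write $q(x)=q(x\mid\mu,P)$ and $q'(x)=q(x\mid\mu',P)$.

Both $\mu'$ and the event of no earlier abort are determined by $(\mathcal F_t,\omega)$, and $\omega$ is independent of $(P,\mathcal F_t)$. The derivative of the objective at $\mu$ in the direction $\mu'-\mu$ is nonpositive. Thus
$$\mathbb E\Big[\sum_x\frac{q'(x)}{\lambda+q(x)}\ \Big|\ \mathcal F_t,\omega\Big]\le\mathbb E\Big[\sum_x\frac{q(x)}{\lambda+q(x)}\ \Big|\ \mathcal F_t\Big]\le SAH.\tag{11}$$

Now condition also on $P$, and fix $x$. Let $Z$ and $Z'$ be the numbers of visits to $x$ in phase $t$ by log-optimal sampling and by $\mathsf{Alg}$. Then $Z\sim\mathrm{Bin}(m,q(x))$ and $\mathbb E\,Z'=m_0q'(x)$.

- If $q(x)\ge\lambda$, the Chernoff bound gives $\mathbb P(Z<mq(x)/2)\le e^{-mq(x)/8}\le e^{-\iota}$. Markov's inequality gives $\mathbb P(Z'>mq(x)/2)\le2m_0q'(x)/(mq(x))$.
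- If $q(x)<\lambda$, then $\mathbb P(Z'>Z)\le\mathbb P(Z'\ge1)\le m_0q'(x)$.

In both cases,
$$\mathbb P(Z'>Z)\le e^{-\iota}+\frac{16\,\iota\,m_0}{m}\cdot\frac{q'(x)}{\lambda+q(x)}.$$
A first abort in phase $t$ requires $Z'>Z$ at some pair. Summing over pairs and phases and using (11), the probability of aborting is at most
$$\rho SAH\big(e^{-\iota}+16\,\iota\,m_0/m\big)\le\delta.\qquad∎$$

## B Auxiliary Lemmas

**Lemma B.1 (Bernstein's inequality).** *Consider $i$ i.i.d. variables in $[0,R]$ with variance $\sigma^2$. With probability at least $1-2e^{-L}$, their average is within $\sqrt{2\sigma^2L/i}+RL/i$ of their mean.*

**Lemma B.2 (see [20]).** *Let $X_1,X_2,\dots$ be indicators, and let $p_i$ be the conditional mean of $X_i$ given the past. With probability at least $1-e^{-L}$, we have $\sum_{i\le j}X_i+L\ge\frac12\sum_{i\le j}p_i$ for all $j$.*

*Proof.* The conditional mean of $e^{-X_i}$ is $1-(1-e^{-1})p_i\le e^{-p_i/2}$. So $\exp\sum_{i\le j}(p_i/2-X_i)$ is a nonnegative supermartingale, and Ville's inequality applies. ∎

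**Lemma B.3 (Maximum likelihood).** *Let $m$ i.i.d. samples come from a member $p$ of a family of $T$ distributions on a finite set. With probability at least $1-\delta$, every likelihood maximizer $p'$ satisfies $\|p'-p\|_1\le\sqrt{8\log(T/\delta)/m}$.*

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A fixed $p'$ has likelihood at least that of $p$ with probability at most
$$\Big(\sum\sqrt{pp'}\Big)^m\le\exp\big(-m\|p-p'\|_1^2/8\big).$$
A union bound over the family completes the proof. ∎
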